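\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\title{A Short Proof of the Plotkin-like Bound for Linear Functions over $b$-Symbol Read Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\maketitle

\begin{abstract}
Function-Correcting Codes (FCCs), due to Lenz et al.\ \cite{FCC}, protect the value of a function of the message. Sampath and Rajan \cite{SR} gave a Plotkin-like lower bound on the redundancy of systematic FCCs for surjective linear functions over the $b$-symbol read channel. Their proof, and a later one \cite{SUR}, pass through distance matrices, irregular-distance codes and an inequality for concatenated words. We prove the same bound with no auxiliary lemma, by estimating the mean distance between two random codewords from above and from below. One further observation replaces the factor $2t-b+2$ in the bound by $2t+1$, where $t$ is the number of errors to be corrected. For every field and every $b$, this sharper bound is attained by an infinite family of codes for the identity function on messages of length $b$.
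\end{abstract}

\section{Introduction}
A receiver that needs only one attribute of a message can tolerate confusion between messages that share this attribute. Function-Correcting Codes (FCCs) \cite{FCC} exploit this by imposing a distance requirement only on codewords with different function values. Xia et al.\ \cite{FCSPC} carried the notion over to symbol-pair read channels, and Singh et al.\ \cite{FCBSC} to $b$-symbol read channels. For a linear function and the Hamming distance, Premlal and Rajan \cite{LFCC} bounded the redundancy from below in terms of the weights in the kernel. Sampath and Rajan \cite[Corollary 1]{SR} proved the $b$-symbol version of that bound, which is the subject of this note. Sampath, Rashid Ummer and Rajan \cite{SUR} later derived it from a bound for arbitrary functions.

The proofs in \cite{SR} and \cite{SUR} treat the message and the redundancy separately. They begin with the reduction to irregular-distance codes \cite[Theorem 3.2]{FCBSC}, which rests on comparing the $b$-symbol distance of a concatenation with the sum of the distances of its two parts \cite[Lemma 3.1]{FCBSC}. They then apply Plotkin's count to the redundancy vectors, compute the total $b$-weight of the message space, and sum the entries of a distance matrix. Of these steps we keep only Plotkin's count, and we apply it to whole codewords. The one additional fact needed about the $b$-symbol distance is that at most $b-1$ reads of a word wrap around its end.

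The count itself is classical \cite{Plotkin}, and Yang, Li and Feng \cite{YLF} used it for Error Correcting Codes (ECCs) over $b$-symbol read channels. Summing over whole codewords and splitting the pairs by function value also appears in the bounds for FCCs with data protection of Rajput et al.\ \cite{DP} and, for symbol pairs, of Singh and Singh \cite{DPpair}. There a prescribed minimum distance controls the pairs with equal function values. Here the systematic part of the codeword controls them, and this produces the kernel term directly.

Section \ref{sec:main} contains the complete proof. Section \ref{sec:sharp}, which that proof does not use, sharpens the bounds of \cite{SR} and \cite{SUR} for $b\ge2$.

\subsection{Notation}
Throughout, $\F_q$ is the field with $q$ elements and $b,k,t$ are positive integers. Coordinates are numbered from $0$, and the subscripts of a vector are read modulo its length. The symbols $\Pr$ and $\E$ denote probability and expectation.

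\section{Preliminaries}
For $\bs{x}\in\F_q^n$ and an integer $i$, call
\[
W_i(\bs{x})=(x_i,x_{i+1},\ldots,x_{i+b-1})\in\F_q^b
\]
the \emph{window} of $\bs{x}$ at position $i$. The $b$-symbol read channel reads the $n$ windows $W_0(\bs{x}),\ldots,W_{n-1}(\bs{x})$. The $b$-weight $w_b(\bs{x})$ is the number of these that are nonzero. The $b$-symbol distance
\[
d_b(\bs{x},\bs{y})=w_b(\bs{x}-\bs{y})
\]
is thus the number of positions at which the windows of $\bs{x}$ and $\bs{y}$ differ.

\begin{definition}
\cite{FCBSC}
Let $f$ be a function on $\F_q^k$ and let $p:\F_q^k\to\F_q^r$ be any map. The systematic encoding $\Enc(\bs{u})=(\bs{u},p(\bs{u}))$ is a \textbf{function-correcting $b$-symbol code}, or $(f,t)$-FCBSC, if
\[
f(\bs{u})\ne f(\bs{v})\quad\Longrightarrow\quad d_b(\Enc(\bs{u}),\Enc(\bs{v}))\ge 2t+1.
\]
The \textbf{optimal redundancy} $r_b^f(k,t)$ is the least $r$ for which such an encoding exists.
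\end{definition}

The map $p$ need not be linear, even when $f$ is.

\section{FCBSCs for Linear Functions}
For a surjective linear function $f:\F_q^k\to\F_q^l$, put
\[
s=\sum_{\bs{z}\in\ker(f)}w_b(\bs{z}).
\]

\subsection{The Plotkin-like Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
\cite[Corollary 1]{SR}
If $f:\F_q^k\to\F_q^l$ is linear and surjective, with $1\le l\le k$, then
\begin{equation}\label{eq:main}
r_b^f(k,t)\ge\left(\frac{q^b}{q^b-1}\right)(2t-b+2)(1-q^{-l})-k+\left(\frac{q^b}{q^b-1}\right)\frac{s}{q^k}.
\end{equation}
\end{theorem}

\begin{proof}
Take an $(f,t)$-FCBSC with redundancy $r$. Draw $\bs{u},\bs{v}$ independently and uniformly from $\F_q^k$, and let $D=d_b(\Enc(\bs{u}),\Enc(\bs{v}))$.

At each of the $k+r$ positions, the windows of the two codewords are independent and have the same distribution $P$ on $\F_q^b$. They agree with probability $\sum_{\bs{a}}P(\bs{a})^2$, which is at least $q^{-b}$ by the Cauchy--Schwarz inequality. Hence
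\begin{equation}\label{eq:upper}
\E[D]\le(k+r)(1-q^{-b}).
\end{equation}

The difference $\bs{z}=\bs{u}-\bs{v}$ is uniform on $\F_q^k$, so it lies in $\ker(f)$ with probability $q^{-l}$. If $\bs{z}\notin\ker(f)$, then $D\ge2t+1$. If $\bs{z}\in\ker(f)$, we use $D\ge w_b(\bs{z})-(b-1)$. This holds because at most $b-1$ windows of a message wrap around its end, and every other window reappears at the same position in its codeword. Therefore
\begin{align}
\E[D]&\ge(2t+1)(1-q^{-l})+\frac{s}{q^k}-(b-1)q^{-l}\nonumber\\
&\ge(2t-b+2)(1-q^{-l})+\frac{s}{q^k},\label{eq:lower}
\end{align}
where the last step uses $q^{-l}\le\frac12\le1-q^{-l}$. Combining \eqref{eq:upper} with \eqref{eq:lower} and solving for $r$ gives \eqref{eq:main}.
\end{proof}

The argument does not need the condition $k\ge b$ used in the proof in \cite{SR}. The degenerate case $l=0$, in which $f$ is constant, is included in Theorem \ref{thm:sharp} below.

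\subsection{A Sharper Bound}\label{sec:sharp}
The loss of $b-1$ in the proof above can be avoided, because appending symbols never lowers the $b$-weight. This fact can also be read off from formulas for $w_b$ in terms of runs of zeros, such as \cite[Proposition 2.3]{FCBSC}, and we claim no novelty for it. We give a direct proof.

\begin{lemma}\label{lem:append}
If $\bs{x}\in\F_q^k$, $\bs{y}\in\F_q^r$ and $\bs{c}=(\bs{x},\bs{y})$, then $w_b(\bs{c})\ge w_b(\bs{x})$.
\end{lemma}

\begin{proof}
We may assume $\bs{x}\ne\bs{0}$. Let $m\in\{0,\ldots,k-1\}$ be its last nonzero position. The $k$ consecutive integers $J=\{m-k+1,\ldots,m\}$ represent all the positions of $\bs{x}$, and $k$ distinct positions of $\bs{c}$. It therefore suffices to show that $W_j(\bs{x})\ne\bs{0}$ implies $W_j(\bs{c})\ne\bs{0}$ for $j\in J$.

Given such a $j$, let $i\ge j$ be the least integer with $x_i\ne0$. Then $i\le j+b-1$, and $i\le m$ since $x_m\ne0$. Also $i\ge0$, since the negative members of $J$ represent the positions $m+1,\ldots,k-1$, where $\bs{x}$ vanishes. Thus $c_i=x_i\ne0$, and $c_i$ is an entry of $W_j(\bs{c})$.
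\end{proof}

\begin{theorem}\label{thm:sharp}
Let $f$ be any function on $\F_q^k$, and let $\bs{u},\bs{v}$ be independent and uniform on $\F_q^k$. Then
\begin{equation}\label{eq:general}
\bigl(k+r_b^f(k,t)\bigr)(1-q^{-b})\ge(2t+1)\Pr[f(\bs{u})\ne f(\bs{v})]+\E\bigl[d_b(\bs{u},\bs{v})\,\mathbf{1}_{\{f(\bs{u})=f(\bs{v})\}}\bigr].
\end{equation}
In particular, if $f:\F_q^k\to\F_q^l$ is linear and surjective, with $0\le l\le k$, then
\begin{equation}\label{eq:sharp}
r_b^f(k,t)\ge\left(\frac{q^b}{q^b-1}\right)(2t+1)(1-q^{-l})-k+\left(\frac{q^b}{q^b-1}\right)\frac{s}{q^k}.
\end{equation}
\end{theorem}

\begin{proof}
Take an optimal $(f,t)$-FCBSC and define $D$ as before. The estimate \eqref{eq:upper} used no property of $f$, so it still holds. When $f(\bs{u})\ne f(\bs{v})$ we have $D\ge2t+1$. Otherwise Lemma \ref{lem:append}, applied to $(\bs{u}-\bs{v},\,p(\bs{u})-p(\bs{v}))$, gives $D\ge d_b(\bs{u},\bs{v})$. Taking expectations proves \eqref{eq:general}. For a surjective linear $f$, the probability in \eqref{eq:general} equals $1-q^{-l}$ and the expectation equals $s/q^k$, which proves \eqref{eq:sharp}.
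\end{proof}

Theorem 1 of \cite{SUR} is \eqref{eq:general} with $2t-b+2$ in place of $2t+1$.

\subsection{Special Cases}
For $b=1$, the bounds \eqref{eq:main} and \eqref{eq:sharp} coincide with the bound of \cite[Corollary 5]{LFCC}. For $q=b=2$, the binary symbol-pair setting of \cite{FCSPC}, the bound \eqref{eq:sharp} reads
\[
r_2^f(k,t)\ge\frac{8t+4}{3}\,(1-2^{-l})-k+\frac{s}{3\cdot2^{k-2}},
\]
whereas \eqref{eq:main} has $8t$ in place of $8t+4$.

\subsection{Recovering the Plotkin-like Bound for ECCs}
For a linear bijection we have $l=k$ and $s=0$, and \eqref{eq:sharp} becomes
\begin{equation}\label{eq:ecc}
k+r_b^f(k,t)\ge\left(\frac{q^b}{q^b-1}\right)(2t+1)(1-q^{-k}).
\end{equation}
This is the bound of \cite[Lemma 1]{YLF} for $q^k$ codewords at minimum $b$-symbol distance $2t+1$. For $b\ge2$, the corresponding case of \eqref{eq:main} is weaker.

Equality occurs in \eqref{eq:ecc}, and hence in \eqref{eq:sharp}, for every $q$ and $b$. Let $k=l=b$ and let $f$ be the identity, so that \eqref{eq:ecc} says $k+r_b^f(k,t)\ge2t+1$. Form the block $\bs{u}$ if $b$ is odd, and the block $(\bs{u},\sum_{i=0}^{b-1}u_i)$ if $b$ is even. Encode $\bs{u}$ by any fixed odd number, at least three, of copies of its block. The resulting length is odd, say $2t+1$. Each window contains $b$ distinct coordinates of the block, and these determine $\bs{u}$. Distinct codewords therefore differ in all $2t+1$ windows, so the encoding is an $(f,t)$-FCBSC with $k+r=2t+1$.

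\end{document}
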